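# SIGNAL ENERGY IN QUANTILE PHASE RETRIEVAL: A JUMP IN THE MINIMAX RATE AT THE WEAK-RECOVERY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When noise has mean zero and finite variance, the average of $N$ intensities estimates the signal energy $\|x_\star\|^2$ at rate $N^{-1/2}$ in every dimension. When noise is centered only at a quantile, existing methods first estimate the direction of $x_\star$ and then calibrate its radius. We ask whether the direction is needed. For complex Gaussian sensing and independent noise with an unknown Lipschitz density, we prove that the local minimax rate for the energy is

$$N^{-2/5}\ \text{ below the weak-recovery threshold},\qquad N^{-1/2}\ \text{ above it}.$$

This threshold is the sample size at which an estimate can first have nonvanishing correlation with the signal. The exponent therefore changes under an arbitrarily small proportional increase in $N$. The first rate is attained without the sensing vectors, and the second without knowing the quantile level. We also give a black-box reduction that extracts a correlated direction from any root-$N$ energy estimator in polynomially many calls. For Cauchy noise of scale at least five, the critical sampling ratio is an explicit integral.

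## 1 INTRODUCTION

Intensity measurements carry information about both the energy and the direction of a signal. Anonymous (2026) studies the model

$$Y_i=|a_i^*x_\star|^2+\varepsilon_i,\qquad a_i\sim\mathcal{CN}(0,I_n),\qquad \mathbb P(\varepsilon_i\le0)=\tau,\tag{1}$$

in which the noise is independent of the sensing vectors and need not have a mean. Averaging the responses is then unavailable. Their algorithm, RQWF, computes a clipped spectral direction and fits the squared radius along it. The squared angular error enters this fit, and the resulting energy bound is $O_{\mathbb P}(N^{-1/2}+n/N)$. This bound requires a large sampling ratio and does not vanish when that ratio is fixed.

We ask whether this order of operations is necessary: *must one find the direction of the signal in order to measure its energy?*

Our main result is that the direction is unnecessary for consistency and necessary for any rate faster than $N^{-2/5}$. Call the direction *weakly recoverable* if some estimator has nonvanishing correlation with it. For every fixed $\theta\in(0,1)$, the local minimax error for $\|x_\star\|^2$ has order

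$$\begin{cases}N^{-2/5}&\text{if weak recovery is impossible with }(1+\theta)N\text{ samples},\\ N^{-1/2}&\text{if weak recovery is possible with }(1-\theta)N\text{ samples}.\end{cases}$$

The threshold here is the information-theoretic one, whether or not a spectral method reaches it. The result covers Gaussian, Student, Cauchy, asymmetric Laplace, and lognormal reference noise.

The upper bounds rest on two exact formulas for the energy. One involves only the marginal law of the response. The other uses any direction correlated with the signal, and the unknown correlation cancels from it. This cancellation removes the $n/N$ term from radial calibration.

The lower bound requires more work, because it must hold all the way to a threshold that generally has no closed form. We show that an accurate energy estimator must be sensitive to moving one sensing vector along the signal. Measuring this sensitivity reveals the direction. We then show that, below the threshold, the data contain too little directional information to support such sensitivity.

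## 2 RELATED WORK

Direction-first scale estimates appear in Duchi & Ruan (2019), Anonymous (2026), and Li et al. (2027). The last of these treats real signals under moment-free noise. It obtains vector error of order $\sqrt{n\log N/N}$ and asymptotic normality in fixed dimension. None of these guarantees gives consistent energy estimation under dense noise at a fixed sampling ratio. In Gaussian linear regression with isotropic design, signal strength can be estimated without the coefficient vector, at rate $N^{-1/2}$ for every fixed ratio (Dicker, 2014; Kong & Valiant, 2018). Model (1) behaves differently.

Our marginal formula is classical exponential deconvolution (Jongbloed, 1998), solved for the scale. The exponent $2/5$ is the corresponding exponent for deconvolving a distribution function (Hall & Lahiri, 2008). Butucea & Matias (2005) estimate an unknown convolution scale under other identifying conditions. These problems have no sensing vectors. Our contribution is to determine exactly when observing those vectors improves the rate.

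Mondelli & Montanari (2019) establish second-moment and spectral bounds for weak recovery, and we use their spectral theorem. Mossel et al. (2024) relate weak recovery to detection in block models. Separating small from large overlaps in Lemma 8 follows their approach in spirit. Our sensitivity argument resembles the score attack of Cai et al. (2023). Extracting directions from gradients of a Gaussian-smoothed function is an idea from query learning (Diakonikolas et al., 2024).

Table 1: Guarantees for the signal energy.

| Method | Noise centering | Sample regime | Error |
|---|---|---|---|
| Average response | Mean; finite variance | All $n,N$ | $N^{-1/2}$ |
| Li et al. (real signals) | Quantile | $N\gtrsim n\log N$ | $\sqrt{n\log N/N}$ |
| RQWF radial calibration | Quantile | $N\gtrsim n$ | $N^{-1/2}+n/N$ |
| This paper | Quantile | All $n,N$ | $N^{-2/5}$, optimal below threshold |
| This paper | Not used | Above threshold | $N^{-1/2}$, optimal |

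## 3 STATISTICAL MODEL AND ESTIMATORS

**Notation.** Write $x_\star=\sqrt s\,v$ with $\|v\|=1$ and $n\ge2$. Then $S=|a^*v|^2$ is standard exponential and $Y=sS+\varepsilon$. The *overlap* of two unit vectors is $\rho(v,w)=|v^*w|^2$. The map $\Pi$ is projection onto $[1/2,2]$, with an undefined ratio assigned the value one. Constants $c,C>0$ never depend on $n$ or $N$.

For bounded Lipschitz $G$, integration by parts against the exponential density gives

$$\mathbb EG(\varepsilon)=\mathbb EG(Y)-s\,\mathbb EG'(Y).\tag{2}$$

If $G$ approaches a step at zero, this becomes $\tau=\mathbb P(Y\le0)+s\,q(0)$, where $q$ is the response density. Thus the marginal response law determines the energy.

Now fix a unit vector $w$ with overlap $\rho=\rho(v,w)$, and put

$$\phi(t)=\mathbb Ee^{\mathrm itY},\qquad \Gamma(t)=\mathbb E\big[(|a^*w|^2-1)e^{\mathrm itY}\big].$$

We have $\mathbb E[|a^*w|^2-1\mid S]=\rho(S-1)$ and $\mathbb E[(S-1)e^{\mathrm itsS}]=\mathrm its/(1-\mathrm its)^2$. Consequently,

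$$\Gamma(t)\overline{\phi(t)}=\rho\,|\phi(t)|^2\,\frac{\mathrm its-t^2s^2}{1+t^2s^2}.\tag{3}$$

The argument of this complex number depends on neither the overlap nor the noise law.

**Algorithm 1** Two energy estimators

1. **Marginal estimator.** Set $h=N^{-1/5}$. Let $G_h$ equal one on $(-\infty,-h]$, zero on $[h,\infty)$, and be linear in between. Return
$$\widehat s_{\rm marg}=\Pi\left(\frac{\tau-N^{-1}\sum_iG_h(Y_i)}{(2hN)^{-1}\sum_i\mathbf 1\{|Y_i|<h\}}\right).$$
2. **Directional estimator.** Given $w$ independent of the sample, let $\widehat\phi,\widehat\Gamma$ be the empirical versions of $\phi,\Gamma$. Return
$$\widehat s_w=\Pi\left(\frac{-\int_0^1\operatorname{Re}\big(\widehat\Gamma\,\overline{\widehat\phi}\big)\,dt}{\int_0^1t\operatorname{Im}\big(\widehat\Gamma\,\overline{\widehat\phi}\big)\,dt}\right).$$

## 4 MINIMAX THEORY

The two estimators need only the local noise conditions used for RQWF.

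**Assumption 1.** The observations are i.i.d. from (1), with $s\in[1/2,2]$ and noise independent of the sensing vectors. On $[-R,R]$, the noise has an $\ell$-Lipschitz density $f$ with $f(0)\ge\kappa>0$.

**Theorem 2** (Upper bounds). *Under Assumption 1, the following hold with constants depending only on $\kappa,\ell,R$.*

*(a) For all $n,N$, we have $\mathbb E|\widehat s_{\rm marg}-s|\le CN^{-2/5}$.*

*(b) For every fixed unit $w$, we have $\mathbb E|\widehat s_w-s|\le C/(\rho(v,w)\sqrt N)$.*

*(c) Let $w$ be the RQWF spectral direction, with clipping level one, computed on half of the sample. Compute $\widehat s_w$ on the other half. If $N\ge C_\star n$, then $\mathbb E|\widehat s_w-s|\le CN^{-1/2}$.*

**The rate transition.** The weak-recovery threshold depends on the noise law, so we localize around a reference law. For Lipschitz $f$, define

$$\|f\|_\diamond=\operatorname*{ess\,sup}_y\,(1+y^2)\big(|f(y)|+|f'(y)|\big).$$

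**Assumption 3.** The reference density $f_\star$ is Lipschitz, has $\tau$-quantile zero, and satisfies $f_\star(0)>0$ and $\|f_\star\|_\diamond<\infty$.

Let $\Theta_\delta$ contain the pairs $(s,f)$ for which $f$ is a Lipschitz density with $\tau$-quantile zero, $|s-1|\le\delta$, and $\|f-f_\star\|_\diamond\le\delta$. We take $0<\delta\le\min\{1,f_\star(0)\}/2$, so Assumption 1 holds uniformly on $\Theta_\delta$. Define

$$\mathcal R_N(\delta)=\inf_{\widehat s}\ \sup_{(s,f)\in\Theta_\delta,\ \|v\|=1}\mathbb E_{s,f,v}|\widehat s-s|,\qquad m_n(M)=\sup_{\widehat v}\mathbb E\,\rho(v,\widehat v).$$

In the second quantity, $v$ is uniform on the sphere and $\widehat v$ uses $M$ observations from the known model $(1,f_\star)$.

**Theorem 4** (Rate transition). *Under Assumption 3, fix $\theta\in(0,1)$ and let $N\to\infty$ along any sequence of dimensions $n=n_N$.*

*(a) If $m_n(\lceil(1+\theta)N\rceil)\to0$, then $\mathcal R_N(\delta)\asymp N^{-2/5}$ for every $\delta$.*

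*(b) If $\liminf m_n(\lfloor(1-\theta)N\rfloor)>0$, then $\mathcal R_N(\delta)\asymp N^{-1/2}$ for every sufficiently small fixed $\delta$.*

**From energy to direction.** The necessity of the direction also has an algorithmic form.

**Theorem 5** (Black-box reduction). *Under Assumption 3, fix $\delta$, $\theta\in(0,1)$, and $A>0$. There are $c,N_0>0$ and a randomized procedure with the following property for all $n$ and $N\ge N_0$. The procedure uses at most $(1+\theta)N$ observations, polynomially many arithmetic operations, and $O(n^2N)$ calls to an arbitrary $N$-sample estimator $\widehat s$. For every unit $v$, its output satisfies*

$$\sup_{(s,f)\in\Theta_\delta}\mathbb E_{s,f,v}|\widehat s-s|\le\frac A{\sqrt N}\quad\Longrightarrow\quad\mathbb E_{1,f_\star,v}\,\rho(v,\widehat v)\ge c.$$

The implication holds separately for each $v$, so it applies to any structured signal class. For example, efficient root-$N$ energy estimation for sparse signals implies efficient weak recovery of those signals at almost the same sample size.

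**Location of the threshold.** Put

$$\lambda_\star=\int\frac{\big(\mathbb E[(S-1)f_\star(y-S)]\big)^2}{\mathbb Ef_\star(y-S)}\,dy\in(0,1].$$

**Theorem 6** (Sampling ratios and the Cauchy submodel). *Under Assumption 3, let $N/n\to\alpha$ and fix a sufficiently small $\delta$. Then $\mathcal R_N(\delta)\asymp N^{-2/5}$ if $\alpha<1$, and $\mathcal R_N(\delta)\asymp N^{-1/2}$ if $\alpha>1/\lambda_\star$. If $f_\star$ is a shifted Cauchy density of scale $\sigma\ge5$, the first rate holds for every $\alpha<1/\lambda_\star$.*

## 5 CONCLUSION

Quantile centering determines the signal energy in every dimension, at rate $N^{-2/5}$. The sensing vectors improve this rate once they allow weak recovery, and the rate is then parametric. Every root-$N$ energy estimator contains a direction estimator.

Three limits remain. Theorem 4 does not describe sample sizes within a factor $1+o(1)$ of the threshold. Its part (b) uses a posterior draw that may be expensive to compute, whereas Theorem 2(c) is efficient at a larger sampling ratio. Finally, both energy formulas rely on complex Gaussian sensing and independent noise.

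## AI USE STATEMENT

An AI model produced the results and text. The proofs have not been independently verified, and no numerical experiments were run.

## REFERENCES

Anonymous. Complex phase retrieval via conditional quantiles: Finite-sample recovery without noise moments. arXiv:2612.32056, 2026.

C. Butucea and C. Matias. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli*, 11, 2005.

T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostically learning multi-index models with queries. In *FOCS*, 2024.

L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 101, 2014.

J. Duchi and F. Ruan. Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval. *Information and Inference*, 8, 2019.

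P. Hall and S. Lahiri. Estimation of distributions, moments and quantiles in deconvolution problems. *Annals of Statistics*, 36, 2008.

G. Jongbloed. Exponential deconvolution: Two asymptotically equivalent estimators. *Statistica Neerlandica*, 52, 1998.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

Z. Li, F. Ruan, and Y. Zhang. Robust phase retrieval with heavy-tailed noise. arXiv:2612.48858, 2027.

M. Mondelli and A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Foundations of Computational Mathematics*, 19, 2019.

E. Mossel, A. Sly, and Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957, 2024.

## A PROOFS

### A.1 Auxiliary statements

A *channel* is a bounded conditional density $p(y\mid S)$. Together with $v$, it defines the law of an observation $X=(a,Y)$. Total variation and $\chi^2$ divergence between channels refer to these laws and do not depend on $v$ or $n$. Write $p_\star(y\mid S)=f_\star(y-S)$, and let $\pi$ be the uniform law on the sphere.

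Let $L_0=1,\ L_1=1-S,\dots$ be the Laguerre polynomials, which form an orthonormal basis for the exponential law. The function $L_k(|u|^2)$ is a Hermite polynomial of degree $2k$ in the real coordinates of $u$. Mehler's formula therefore gives

$$\mathbb E[L_k(|a^*w|^2)\mid a^*v]=\rho(v,w)^kL_k(S).\tag{4}$$

Put $\lambda_k(p)=\mathbb E\big(\mathbb E[L_k(S)\mid Y]\big)^2\le1$, so that $\lambda_1(p_\star)=\lambda_\star$. Theorem 2 of Mondelli & Montanari (2019) supplies a spectral estimator with positive limiting overlap whenever the sampling ratio exceeds $1/\lambda_\star$. Thus

$$n\to\infty,\quad\liminf M/n>1/\lambda_\star\quad\Longrightarrow\quad\liminf m_n(M)>0.\tag{5}$$

For a channel $p$ with response density $q$, let $\mathbb Q$ make $a$ and $Y\sim q$ independent. Given $M$ observations, set

$$Z_w=\prod_{i=1}^M\frac{p(Y_i\mid|a_i^*w|^2)}{q(Y_i)},\qquad Z=\int Z_w\,d\pi(w).$$

If $v\sim\pi$ and $v'$ is a posterior draw, then for every interval $I\subseteq[0,1]$,

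$$\mathbb P\{\rho(v,v')\in I\}^2\le\int_I\Big(1+\sum_{k\ge1}\lambda_k(p)\rho^k\Big)^M(n-1)(1-\rho)^{n-2}\,d\rho.\tag{6}$$

To see this, let $Z_I=\iint_{\rho(v,w)\in I}Z_vZ_w\,d\pi\,d\pi\le Z^2$. The probability equals $\mathbb E_{\mathbb Q}[Z_I/Z]\le(\mathbb E_{\mathbb Q}Z_I)^{1/2}$. Expanding $p/q$ in the $L_k$ and applying (4) evaluates $\mathbb E_{\mathbb Q}Z_vZ_w$. The remaining factor in (6) is the density of the overlap under $\pi\otimes\pi$.

**Regularization.** Fix $\eta\in(0,1/2]$. Independently with probability $\eta$, add a unit-scale Cauchy variable to each response. Choose its location so that its sum with $f_\star$-noise has $\tau$-quantile zero. This operation turns $f_\star$ into a density $f_0\ge(1-\eta)f_\star$ with $\tau$-quantile zero. With constants independent of $\eta$,

$$c\eta\le(1+y^2)f_0(y)\le C,\qquad\|f_0-f_\star\|_\diamond\le C\eta.$$

Put $p_0(y\mid S)=f_0(y-S)$. In Lemmas 7–10 and their applications, $q$ and $\mathbb Q$ refer to this channel. The inequality $1+(y+t)^2\le2(1+y^2)(1+t^2)$ gives $c\eta\le(1+y^2)q(y)\le C$ and

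$$\left|\log\frac{p_0(y\mid S)}{q(y)}\right|\le K+\log(1+S^2),\qquad K=\log(C/\eta)\ge1.\tag{7}$$

**Lemma 7** (Amplification). *Fix $\theta,\rho_0\in(0,1)$. There is $c_0>0$, independent of $\eta$, such that the following holds with $\gamma=c_0/K^2$, some $\delta_1,\rho_1>0$, and all large $N$. Suppose an estimator using $N$ observations from $p_0$, with $v\sim\pi$, has overlap at least $\rho_0$ with probability at least $e^{-\gamma N}$. Then a single estimator using $N+\lceil\theta N\rceil$ observations has overlap at least $\rho_1$ with probability at least $1-3e^{-\gamma N}$. This holds for every $v$ and every channel within total variation $\delta_1$ of $p_0$.*

**Lemma 8** (Overlap below the threshold). *Assume the hypothesis of Theorem 4(a), and let $p^{(N)}$ be channels with $\chi^2(p^{(N)}\|p_0)\to0$. Take $M=N+\lfloor\theta N/3\rfloor$ observations from $p^{(N)}$, with $v\sim\pi$. A posterior draw satisfies $\mathbb E\rho(v,v')\le C/N$ for all large $N$, where $C$ depends only on $f_\star$ and $\theta$.*

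For the remaining two lemmas, fix $\eta$ so that $\|f_0-f_\star\|_\diamond\le\delta/2$. Constants may now depend on $f_\star,\delta,\theta$. Choose a smooth $\omega:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\omega(0)=1$, and put $\omega_h(y)=\omega(y/h)$. For $0<h\le1$ and $\Delta>0$, define

$$f_1=(1-\Delta)f_0+\Delta q+\Delta q(0)\omega_h',\qquad p_1(y\mid S)=f_1\big(y-(1-\Delta)S\big).$$

Let $q_1$ be the response density of $p_1$, and let $p_t=(1-t)p_0+tp_1$. Decompose

$$p_1-p_0=r+qg,\qquad r(y,S)=2e^{-S}\big(q_1(y)-q(y)\big).$$

Since $\mathbb E\,2e^{-S}=1$, we have $\mathbb E\,g(y,S)=0$ for every $y$. Write $g_v(a,y)=g(y,|a^*v|^2)$. Norms and inner products of functions are those of $L^2(\mathbb Q)$.

**Lemma 9** (A nearly invisible change of energy). *There is $c_1>0$ such that $\Delta\le c_1h^2$ implies $(1-\Delta,f_1)\in\Theta_\delta$ and, for all $t\in[0,1]$,*

$$\mathbb E\int\frac{r^2}{p_t}\,dy\le C\Delta^2h,\qquad\frac{|r|+|qg|}{p_t}\le\frac{C\Delta}h(1+hS)^5,\qquad\|g\|^2\le\frac{C\Delta^2}h.\tag{8}$$

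*In particular, $\chi^2(p_t\|p_0)\le C\Delta^2/h^2$. For fixed $h$, the function $g/\Delta$ converges in $L^2(\mathbb Q)$ as $\Delta\to0$.*

**Lemma 10** (Sensitivity). *There is $c_2>0$ such that the following holds when $N$ is large, $\Delta\le c_1h^2$, and $N\Delta^2h\le c_2$. From an estimator $\widehat s$ and $M=N+\lfloor\theta N/3\rfloor$ observations, one can construct a random function $\Psi(a,y)\in[-1,1]$ without knowing $v$. If $\widehat s$ has risk at most $\Delta/8$ at both $(1,f_0,v)$ and $(1-\Delta,f_1,v)$, then*

$$\int_0^1\mathbb E_t\langle\Psi,g_v\rangle\,dt\ge\frac{ch}{N\Delta}.\tag{9}$$

*Here $\mathbb E_t$ draws the observations from $p_t$ with direction $v$.*

### A.2 Proof of Theorem 2

For $B>0$, considering separately $\widehat B\ge B/2$ and $\widehat B<B/2$ gives

$$|\Pi(\widehat A/\widehat B)-s|\le\frac4B\big(|\widehat A-sB|+|\widehat B-B|\big).\tag{10}$$

We apply this to the numerators and denominators in Algorithm 1. Put $r_0=\min\{R,\kappa/(2\ell),1/2\}$, so that $f\ge\kappa/2$ on $[-r_0,r_0]$.

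(a) We may assume $h\le r_0/2$. The response density is

$$q(y)=s^{-1}\mathbb E\big[e^{-(y-\varepsilon)/s}\mathbf 1\{\varepsilon\le y\}\big].$$

It is at most two everywhere and at least $c$ on $[-h,h]$. Hence $B=\mathbb E\widehat B\ge c$ and $\operatorname{Var}\widehat B\le1/(Nh)$. By (2),

$$|\mathbb E\widehat A-sB|=\left|\tau-\frac1{2h}\int_{-h}^h\mathbb P(\varepsilon\le u)\,du\right|\le\ell h^2.$$

Also $\operatorname{Var}\widehat A\le1/N$. Inequality (10) bounds the risk by $C(h^2+(Nh)^{-1/2})\le CN^{-2/5}$.

(b) Let $\phi_\varepsilon$ be the noise characteristic function. By (3), the population numerator is $sB$, where the population denominator is

$$B=\rho\int_0^1\frac{st^2}{(1+s^2t^2)^2}|\phi_\varepsilon(t)|^2\,dt.$$

For an independent copy $\varepsilon'$,

$$\int_0^1(1-t)|\phi_\varepsilon|^2\,dt=\mathbb E\frac{1-\cos(\varepsilon-\varepsilon')}{(\varepsilon-\varepsilon')^2}\ge0.4\,\mathbb P(|\varepsilon-\varepsilon'|\le1)\ge0.4(\kappa r_0)^2=:c'.$$

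Since $|\phi_\varepsilon|\le1$, the range $t\ge c'/2$ contributes at least $c'/2$ to this integral. Therefore $B\ge c\rho$. Finally, $|\widehat\phi|\le1$ and $|\Gamma|\le1$ give

$$\mathbb E\big|\widehat\Gamma\,\overline{\widehat\phi}-\Gamma\overline\phi\big|\le\mathbb E|\widehat\Gamma-\Gamma|+\mathbb E|\widehat\phi-\phi|\le2N^{-1/2}.$$

Apply (10).

(c) Lemma 13 and Theorem 8 of Anonymous (2026) give the following bound under Assumption 1. With probability at least $1-\zeta$, the clipped spectral direction satisfies $1-\rho(v,w)\le C(n+\log(1/\zeta))/N$, provided the right side is sufficiently small. Rescaling from unit energy to $s\in[1/2,2]$ changes only the constants. Take $\zeta=1/N$ and $C_\star$ large. Then $\rho\ge1/2$ except with probability $1/N$, and (b) applies conditionally on $w$. □

### A.3 Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Put $M=N+\lceil\theta N\rceil$. Form $Z_w$ and $Z$ using $p_0$, whatever the actual channel. The estimator is a draw from $Z_w\,d\pi(w)/Z$. By rotational invariance, the law of $Z$ does not depend on $v$.

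*Concentration and stability.* Fix $v$. Let $Z_{-i}$ omit observation $i$, and let $\mu_{-i}$ be the associated posterior. By (7) and Jensen's inequality, $\xi_i=\log(Z/Z_{-i})$ satisfies

$$|\xi_i|\le K+\log\Big(1+\int|a_i^*w|^4\,d\mu_{-i}(w)\Big).\tag{11}$$

The right side does not involve $Y_i$. Conditionally on the other observations, its exponential has mean $3e^K$, so $\mathbb Ee^{|\xi_i|/K}\le3e$.

The $i$th Doob increment of $\log Z$ is $\mathbb E[\xi_i\mid X_{\le i}]-\mathbb E[\xi_i\mid X_{<i}]$. It is therefore conditionally subexponential with scale $CK$. Martingale Bernstein gives, under any channel and for $0<\nu\le1$,

$$\mathbb P\{|\log Z-\mathbb E\log Z|\ge\nu N\}\le2e^{-c\nu^2N/K^2}.\tag{12}$$

Changing the channel one observation at a time, and using (11) with Cauchy–Schwarz, also gives

$$|\mathbb E_p\log Z-\mathbb E_{p_0}\log Z|\le CKN\sqrt{\mathrm{TV}(p,p_0)}.\tag{13}$$

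*The likelihood is exponentially large.* Apply the given estimator to the first $N$ observations, obtaining $w$. Average $(|a_i^*w|^2-1)\arctan Y_i$ over the others. Its conditional mean is zero under $\mathbb Q$. Under $p_0$, that mean is

$$\rho(v,w)\,\mathbb E\frac S{1+(S+\varepsilon)^2}\ge c'\rho(v,w).$$

The constant $c'$ is independent of $\eta$, because $f_0\ge f_\star/2$. Let $E$ be the event that the average exceeds $c'\rho_0/2$. Bernstein's inequality gives $\nu\in(0,1]$, also independent of $\eta$, such that

$$\mathbb Q(E)\le e^{-8\nu N},\qquad\mathbb P_{p_0}(E)\ge\tfrac12e^{-\gamma N}.$$

Choose $c_0$ so that $\gamma\le\nu$ and the bound in (12) is at most $2e^{-2\gamma N}$. Since $Z$ is the likelihood ratio against $\mathbb Q$,

$$\mathbb P_{p_0}(E,\ \log Z\le6\nu N)\le e^{-2\nu N}.$$

Thus $\mathbb P_{p_0}(\log Z>6\nu N)\ge e^{-\gamma N}/4$ for large $N$. Inequality (12) now forces $\mathbb E_{p_0}\log Z\ge5\nu N$. Choose $\delta_1$ so that (13) costs at most $\nu N$. Under every admissible channel, $Z\ge e^{3\nu N}$ except with probability $2e^{-2\gamma N}$.

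*Nearly orthogonal directions contribute little.* Expand $p_0/q=1+\sum_{k\ge1}b_k(y)L_k(S)$. By (7), $\sum_kb_k(y)^2\le Ce^{2K}$ for every $y$. If $\rho=\rho(v,w)\le1/2$, then (4) and Cauchy–Schwarz give, under any channel,

$$\mathbb E\frac{p_0(Y\mid|a^*w|^2)}{q(Y)}\le1+Ce^K\,\mathbb E\Big(\sum_{k\ge1}\rho^{2k}L_k(S)^2\Big)^{1/2}\le1+Ce^K\rho.$$

For small $\rho_1$, it follows that $\mathbb E\int_{\rho(v,w)<\rho_1}Z_w\,d\pi\le e^{2\nu N}$. The draw therefore has overlap below $\rho_1$ with probability at most $2e^{-2\gamma N}+e^{-\nu N}\le3e^{-\gamma N}$. □

*Proof of Lemma 8.* Random guessing gives $m_n\ge1/n$, so $n\to\infty$. Applying (5) along subsequences shows that

$$\limsup\,(1+\theta)\lambda_\star N/n\le1.$$

In particular, $N\le Cn$.

The quantity $1-\lambda_1(p)$ is the minimum mean-square error for predicting $S$ from $Y$. Adding independent noise cannot lower it, so $\lambda_1(p_0)\le\lambda_\star$. It is also continuous in total variation. Indeed, the error for $\min(S,T)$ is $T^2$-Lipschitz in total variation, and truncation changes its square root by at most $\|(S-T)_+\|_2$. Hence, for large $N$,

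$$M\lambda_1(p^{(N)})\le(1-3c')n,$$

where $c'>0$ depends only on $\theta$.

Fix $\rho_0\le1/2$ with $2\rho_0M\le c'n$. For $\rho\le\rho_0$,

$$\Big(1+\sum_k\lambda_k\rho^k\Big)^M\le(1+\lambda_1\rho+2\rho^2)^M\le e^{(1-2c')n\rho}.$$

The overlap density is at most $Cne^{-n\rho}$ in this range. Thus (6) gives $\mathbb P\{u\le\rho(v,v')\le\rho_0\}\le Ce^{-c'nu}$. Integrating in $u$ bounds the contribution of these overlaps by $C/n$.

It remains to show that $\mathbb P\{\rho(v,v')>\rho_0\}\le1/N$ eventually. Suppose this fails along a subsequence. Run the same posterior draw on observations from $p_0$. By Cauchy–Schwarz, its success probability is at least

$$N^{-2}\big(1+\chi^2(p^{(N)}\|p_0)\big)^{-M}=e^{-o(N)}.$$

Lemma 7, with slack $\theta/3$, then gives weak recovery under $p_0$ from at most $(1+\theta/3)^2N+1\le(1+\theta)N$ observations. Regularization simulates $p_0$ from $p_\star$, so this contradicts the hypothesis. □

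### A.4 Proofs of Lemmas 9 and 10

*Proof of Lemma 9.* Let $e_s$ be the exponential density of mean $s$. Since $q=f_0*e_1$, we have $q+q'=f_0$, and hence $\int_{-\infty}^0q=\tau-q(0)$. It follows that $f_1$ integrates to one and has mass $\tau$ on $(-\infty,0]$. Moreover, $\|f_1-f_0\|_\diamond\le C\Delta/h^2$. For small $c_1$, this gives $f_0/2\le f_1\le2f_0$ and membership in $\Theta_\delta$.

Put $s=1-\Delta$. Characteristic functions show that $s\,e_s+\Delta\,e_s*e_1=e_1$. The first two terms of $f_1$ therefore reproduce the response density $q$ exactly, and

$$q_1-q=\Delta q(0)\,\omega_h'*e_s=\frac{\Delta q(0)}s(\omega_h-\omega_h*e_s).$$

Since $\omega_h*e_s\le Che^{-|y|}$,

$$|q_1-q|\le C\Delta\big(\mathbf 1\{|y|\le h\}+h\big)q.$$

Together with $p_t\ge cq/(1+S^2)$, this proves the first bound in (8). It also gives $|r|\le C\Delta p_t$ and $\|r/q\|^2\le C\Delta^2h$.

With $u=y-sS$,

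$$p_1-p_0=f_0(u)-f_0(u-\Delta S)+\Delta(q-f_0)(u)+\Delta q(0)\omega_h'(u).$$

The bounds $|f_0'|\le Cf_0$ and $f_0(u+z)\le C(1+z^2)f_0(u)$ imply

$$|p_1-p_0|\le C\Delta\big[1+S(1+\Delta^2S^2)+h^{-1}\mathbf 1\{|u|\le h\}\big]f_0(u).\tag{14}$$

Using $f_0(u)\le C(1+\Delta^2S^2)p_t$ and $\Delta\le h$ proves the second bound in (8). For the third, square (14), divide by $q$, use $f_0(u)\le C(1+S^2)q(y)$, and integrate.

For fixed $h$, these formulas show that $g/\Delta$ converges almost everywhere, because $f_0$ is differentiable almost everywhere. It is dominated by $C_h(1+S)^5$, so it also converges in $L^2(\mathbb Q)$. □

*Proof of Lemma 10.* Let $T$ be the test $\mathbf 1\{\widehat s<1-\Delta/2\}$, averaged over orderings of the sample and any internal randomness. Markov's inequality gives $\mathbb E_1T-\mathbb E_0T\ge1/2$.

For $j\ge N$, let $U_j$ be the average of $T$ over all $N$-subsets of $X_1,\dots,X_j$. Define

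$$\psi_j(x)=\binom j{N-1}^{-1}\sum_{I\subseteq[j],\ |I|=N-1}T(x,X_I)-U_j.$$

This function measures the effect of inserting the observation $x$. Counting the subsets that contain $j+1$ gives

$$U_{j+1}-U_j=\frac N{j+1}\psi_j(X_{j+1}).$$

U-statistics form a reverse martingale, so $\mathbb E_t(U_{j+1}-U_j)^2=\operatorname{Var}_tU_j-\operatorname{Var}_tU_{j+1}$. These terms sum to at most $1/4$. Choose $J$ uniformly from $\{N,\dots,M-1\}$ and put $\psi=\psi_J$. For a fresh observation $X$ from $p_t$,

$$\mathbb E_t\psi(X)^2\le\frac1{M-N}\le\frac CN.\tag{15}$$

Below, $\int$ integrates over Gaussian $a$ and Lebesgue $y$. Differentiating the product law and using $\int(p_1-p_0)=0$ yields

$$\frac12\le\int_0^1\frac d{dt}\mathbb E_tT\,dt=N\int_0^1\mathbb E_t\Big[\int\psi\,(r+qg)\Big]dt.\tag{16}$$

By (8), (15), and Cauchy–Schwarz, the contribution of $r$ is at most $C\sqrt{N\Delta^2h}$.

Set $b=B\Delta/h$ for a large constant $B$, and let $\Psi$ be $\psi/b$ clipped to $[-1,1]$. We bound the cost of replacing $\psi$ by $b\Psi$ in the term containing $qg$.

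- On $\{S\le1/h\}$, use $|\psi-b\Psi|\le\psi^2/b$ and $|qg|\le C(\Delta/h)p_t$. The cost is at most $C/B$.
- On $\{S>1/h\}$, use $|\psi-b\Psi|\le|\psi|$ and $\mathbb E[(1+hS)^{10}\mathbf 1\{S>1/h\}]\le Ce^{-1/h}$. Cauchy–Schwarz bounds the cost by $C\sqrt N(\Delta/h)e^{-1/(2h)}\le C\sqrt{N\Delta^2h}$.

Choose $B$ large and $c_2$ small, so that the three errors total at most $1/4$. Then (16) gives $Nb\int_0^1\mathbb E_t\langle\Psi,g_v\rangle\,dt\ge1/4$, which is (9). □

### A.5 Proofs of Theorems 4 and 5

*Proof of Theorem 4(a).* The upper bound is Theorem 2(a). For the lower bound, take $h=N^{-1/5}$ and $\Delta=c_3N^{-2/5}$. The conditions of Lemma 10 hold for small $c_3$.

Suppose an estimator has risk at most $\Delta/8$ throughout $\Theta_\delta$, for all directions. Average (9) over $v\sim\pi$. The function $g$ has no constant Laguerre term, so (4) gives

$$\langle g_v,g_{v'}\rangle\le\rho(v,v')\|g\|^2.$$

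Let $D$ denote the data. Given $D$, the function $\Psi$ is independent of $v$, and $\|\Psi\|\le1$. Therefore

$$\mathbb E_t\langle\Psi,g_v\rangle\le\mathbb E_t\big\|\mathbb E_t[g_v\mid D]\big\|\le\|g\|\big(\mathbb E_t\rho(v,v')\big)^{1/2}.$$

By Lemma 9, $\sup_t\chi^2(p_t\|p_0)\to0$. Lemma 8 applies to every sequence $t_N$, and hence uniformly in $t$. Combining it with (8) and (9) gives

$$\frac{ch}{N\Delta}\le\frac{C\Delta}{\sqrt{hN}},\qquad\text{that is,}\qquad\Delta^2\ge c\,h^{3/2}N^{-1/2}=cN^{-4/5}.$$

The constant is independent of $c_3$. A sufficiently small $c_3$ gives a contradiction for all large $N$. □

*Proof of Theorem 4(b).* Put $N_1=\lfloor(1-\theta)N\rfloor$. For some fixed $\rho_0>0$, an estimator using $N_1$ observations from $p_\star$ has overlap at least $\rho_0$ with probability at least $\rho_0$. Since $f_0\ge(1-\eta)f_\star$, its success probability under $p_0$ is at least $\rho_0(1-\eta)^{N_1}$.

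We have $\eta K^2\to0$ as $\eta\to0$. For a small fixed $\eta$, the last probability therefore exceeds $e^{-\gamma N_1}$, and Lemma 7 applies.

Every channel from $\Theta_\delta$ is within total variation $C\delta$ of $p_\star$. After regularization it is within $C\delta$ of $p_0$. If $C\delta\le\delta_1$, we obtain a direction $w$ with overlap at least $\rho_1$, except with exponentially small probability. This uses at most $(1-\theta^2)N+1$ observations. Theorem 2(b), applied to the remaining observations, gives risk $O(N^{-1/2})$.

For the lower bound, choose $\eta$ with $(1,f_0)\in\Theta_\delta$ and fix $v$. The translation estimate used in (14) shows that the channels $f_0(y-(1-\Delta)S)$ and $f_0(y-S)$ have $\chi^2$ divergence at most $C\Delta^2$. Le Cam's two-point bound with $\Delta=cN^{-1/2}$ completes the proof. □

*Proof of Theorem 5.* Take $\Delta=8A/\sqrt N$ and the constant $h=\min\{1,c_2/(64A^2)\}$. For large $N$, Lemma 10 gives

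$$\int_0^1\mathbb E_t\langle\Psi,g_v\rangle\,dt\ge2c_4\Delta$$

for a fixed $c_4>0$. Also $\|g\|\le C\Delta$ by (8).

For $0<\beta<1$ and an independent $a'\sim\mathcal{CN}(0,I_n)$, define

$$O_\beta\Psi(a,y)=\mathbb E_{a'}\Psi\big(\beta a+\sqrt{1-\beta^2}\,a',y\big),$$

$$W(a,y)=\mathbb E_{a'}\Big[a'\,\Psi\big(\beta a+\sqrt{1-\beta^2}\,a',y\big)\Big].$$

Since $|\Psi|\le1$, the vector $W$ has Euclidean norm at most one. Gaussian integration by parts gives $\nabla_{\bar a}O_\beta\Psi=\beta(1-\beta^2)^{-1/2}W$.

The operators $O_\beta$ are self-adjoint contractions that converge strongly to the identity as $\beta\to1$. They act on $g_v$ through the single coordinate $v^*a$. Because $g/\Delta$ converges in $L^2$, some $\beta$ independent of $n$ and $N$ satisfies $\|O_\beta g_v-g_v\|\le c_4\Delta$ for all large $N$. Hence

$$\int_0^1\mathbb E_t\langle O_\beta\Psi,g_v\rangle\,dt\ge c_4\Delta.$$

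For each $y$, the function $g_v$ is centered and depends only on $v^*a$. Condition $O_\beta\Psi$ on this coordinate. The Gaussian Poincaré inequality and Jensen's inequality then give

$$\langle O_\beta\Psi,g_v\rangle\le C\|g\|\,\|v^*W\|.$$

It follows that $\int_0^1\mathbb E_t\|v^*W\|^2\,dt\ge c$. The random variable $\|v^*W\|^2$ lies in $[0,1]$, and $M\chi^2(p_t\|p_0)=O(1)$. Cauchy–Schwarz therefore gives $\mathbb E_0\|v^*W\|^2\ge c_5>0$.

The procedure regularizes its observations, so that they follow $p_0$. It draws $(a,y)\sim\mathbb Q$ using a fresh Gaussian vector and one unused response, and approximates $W(a,y)$ by Monte Carlo.

Each value of $\psi$ is the mean of a bounded random variable that can be sampled with two calls to $\widehat s$. Since $b\asymp N^{-1/2}$, using $O(nN)$ calls evaluates $\Psi$ with mean-square error an arbitrarily small multiple of $1/n$. Averaging over $O(n)$ draws of $a'$ then gives $\widehat W$ with $\mathbb E\|\widehat W-W\|_2^2\le c_5/4$.

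Project $\widehat W$ onto the unit ball, which does not increase this error, and return its direction $\widehat v$. Then $\mathbb E\rho(v,\widehat v)\ge\mathbb E|v^*\widehat W|^2\ge c_5/4$. □

### A.6 Proof of Theorem 6

The case $\alpha>1/\lambda_\star$ follows from (5) and Theorem 4(b).

For the other cases, write $\lambda_k=\lambda_k(p_\star)$ and suppose that

$$1+\sum_{k\ge1}\lambda_k\rho^k\le(1-\rho)^{-\mu}\qquad(0\le\rho<1).\tag{17}$$

If $\limsup\mu M/n<1$, then (6) gives $\mathbb E\rho(v,v')\to0$. With $\Sigma=\mathbb E[vv^*\mid D]$,

$$m_n(M)=\mathbb E\|\Sigma\|_{\rm op}\le(\mathbb E\operatorname{tr}\Sigma^2)^{1/2}=\big(\mathbb E\rho(v,v')\big)^{1/2}\to0.$$

Thus Theorem 4(a) applies whenever $\alpha<1/\mu$. Since $\lambda_k\le1$, inequality (17) always holds with $\mu=1$. It holds with $\mu=\lambda_\star$ if $\sum_{k\ge2}\lambda_k\le\lambda_\star/2$. We verify this condition for Cauchy noise.

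The derivatives $L_k''$ are orthogonal for the weight $S^2e^{-S}$, with squared norms $k(k-1)$. Integration by parts and Bessel's inequality give

$$\sum_{k\ge2}k(k-1)\big(\mathbb E[L_k(S)f_\star(y-S)]\big)^2\le\mathbb E\big[S^2f_\star''(y-S)^2\big].$$

For an independent copy $S'$, Jensen's inequality gives $1/\mathbb Ef_\star(y-S')\le\mathbb E[1/f_\star(y-S')]$. After centering, the substitution $u=\sigma\tan\vartheta$ evaluates

$$\int\frac{f_\star''(u)^2}{f_\star(u+z)}\,du=\sigma^{-4}\Big(1+\frac{3z^2}{4\sigma^2}\Big).$$

Since $\mathbb ES^2=2$ and $\mathbb E[S^2(S-S')^2]=16$, these three facts yield

$$\sum_{k\ge2}\lambda_k\le\sigma^{-4}(1+6\sigma^{-2}).$$

On the other hand, Cauchy–Schwarz gives

$$\lambda_\star\ge\big|\mathbb E[(S-1)e^{\mathrm iY/\sigma}]\big|^2=e^{-2}\sigma^{-2}(1+\sigma^{-2})^{-2}.$$

It therefore suffices that $\sigma^2\ge2e^2(1+6\sigma^{-2})(1+\sigma^{-2})^2$. For $\sigma\ge5$, the right side is less than $20$. □
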